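# Multilinear compressive sensing with Gaussian layers: the stability threshold and a polynomial-time algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a single product of $K\ge3$ matrices of size $n\times n$. Each factor is an unknown linear combination of $S$ known Gaussian matrices, with at most $L$ non-zero coefficients, $2\le L\le S$. We show that the threshold for recovering all such parameters, up to rescaling and with a bounded stability constant, is
$$n^2\asymp K^3L\log(KS/L).$$
It exceeds the parameter count by a factor of order at least $K^2$. For dense parameters, the threshold is attained efficiently up to logarithmic factors. If $n^2\ge CK^3S\log^{11}n$, a randomized algorithm recovers any fixed parameters with high probability, using polynomially many arithmetic operations and singular value decompositions. Under inverse-polynomially small noise, its error is proportional to the noise.

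**Key words.** Stable recovery, matrix factorization, deep linear networks, tensorial lifting, products of random matrices.

## 1. Introduction

### 1.1. The aim of the paper

Compressive sensing rests on three kinds of statements: a null space property characterizes stable recovery, random operators have this property above a known number of measurements, and an efficient algorithm succeeds near that number.

Malgouyres and Landsberg [13] established the first statement for deep structured linear networks. They wrote the action of the network as $\mathcal AP(\mathbf h)$, with $P$ the Segre embedding and $\mathcal A$ linear, and characterized stability by a deep Null Space Property. Their generic identifiability theorem concerns almost every $\mathcal A$, whereas the operators coming from networks form a null set. Their convolutional examples need very scattered supports. They single out provably efficient algorithms for $K\ge3$ as an open problem.

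We prove the other two statements for networks with Gaussian layers, at every depth.

**Informal theorem 1.1.** *Consider a Gaussian network of depth $K\ge 3$ and width $n$, with $S$ parameters per layer, of which at most $L\ge2$ are non-zero. Set*
$$D_L=K^3L\log(KS/L).$$

1. *If $n^2\ge CD_L$, then with high probability any two such parameters satisfy*
$$\|P(\mathbf h)-P(\mathbf g)\|\le \frac{2}{\sqrt n}\,\|\mathcal AP(\mathbf h)-\mathcal AP(\mathbf g)\|.$$
2. *If $D_L/n^2\to\infty$, the best constant that can replace $2$ tends to infinity in probability.*
3. *If $n^2\ge CK^3S\log^{11}n$, a randomized polynomial-time algorithm recovers any fixed $P(\overline{\mathbf h})$ with high probability. It tolerates inverse-polynomially small noise.*

The formal statements are Theorems 5.1, 5.2 and 6.1.

The exponent $3$ has a simple origin. A product of $K/3$ Gaussian matrices has about $n/K$ significant singular values. The middle third of the network is thus seen through about $(n/K)^2$ numbers, which must determine about $KL$ parameters. The main work is to show that this is the only obstruction and that an algorithm can nearly reach it.

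### 1.2. The considered networks

For $k=1,\dots,K$, let
$$M_k(h)=\sum_{a=1}^S h_aA_{k,a},\qquad h\in\mathbb R^S,$$
where the known matrices $A_{k,a}\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. We call this a *Gaussian network*. We number the layers from the input, and write
$$P(\mathbf h)=\mathbf h_1\otimes\cdots\otimes\mathbf h_K,\qquad \mathcal AP(\mathbf h)=M_K(\mathbf h_K)\cdots M_1(\mathbf h_1).$$
A non-zero $P(\mathbf h)$ determines $\mathbf h$ up to rescaling of the layers.

The model $\mathcal M^L$ contains the parameters for which every $\mathbf h_k$ has at most $L$ non-zero entries. Its *stability constant* $\kappa_L\in[0,\infty]$ is the smallest $\kappa$ such that
$$\|P(\mathbf h)-P(\mathbf g)\|\le\frac{\kappa}{\sqrt n}\|\mathcal AP(\mathbf h)-\mathcal AP(\mathbf g)\|\qquad\text{for all }\mathbf h,\mathbf g\in\mathcal M^L.$$
The normalization reflects the identity $\mathbb E\|\mathcal AT\|^2=n\|T\|^2$.

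### 1.3. Bibliography

**Matrix factorization.** The closest works are [13] and its sparse counterpart [12], which give deterministic criteria for stability. For $K=2$, random subspace models lead to efficient algorithms, as in blind deconvolution [1].

Algorithms at larger depth are known for other structures. Neyshabur and Panigrahy [14] treat sparse random factors up to depth about $n^{1/6}$, and Zheng, Riccietti and Gribonval [21] treat butterfly supports. Kayal, Nair and Saha [11] factor random products of matrices of linear forms. Their input is a polynomial matrix that can be evaluated at many points, while ours is one numerical matrix.

**Tensor sensing.** Restricted isometry for low-rank tensors is known when $\mathcal A$ has independent entries [16, 18]. The lifting of a Gaussian network is instead a random tensor train. Such maps have been studied as sketches of fixed vectors and subspaces [2, 4, 17]. We need a bound for a single train, uniform over differences of rank-one tensors.

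**Random products.** A Gaussian product preserves the norm of a fixed vector with failure probability $\exp(-cn/K)$ [8]. A union bound based on this estimate accommodates only about $n/K$ parameters. We allow an exceptional part of small rank, which improves the exponent to $n^2/K^2$.

We remove large directions in the manner of Cuculescu's maximal inequality [7]. The use of minors to estimate singular values of products is classical, see [10]. A spectral initialization followed by local refinement is familiar from phase retrieval [3].

### 1.4. Organization of the paper

Section 2 fixes the notation. Section 3 contains two estimates on trimmed products. Section 4 shows that the lifting is nearly isometric up to errors of small rank. Section 5 determines the stability threshold, and Section 6 describes and analyzes the algorithm.

## 2. Notation and summary of the hypotheses

Throughout, the network is Gaussian, $K\ge3$ and $2\le L\le S$. The letters $C,c$ denote positive absolute constants. The Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm $\|\cdot\|_{op}$ and the nuclear norm $\|\cdot\|_*$. The lifting of the first $k$ layers is $\mathcal A_k$.

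A *frame* is a matrix with orthonormal columns. *Trimming at level $a$* sets to zero the singular values larger than $a$. Given $\delta\in(0,1)$, we set
$$r=\lfloor10^{-5}\delta^2n/K\rfloor \tag{2.1}$$
and assume $r\ge1$ whenever $r$ is used.

To measure a matrix up to a part of small rank, let
$$[\![B]\!]^2=\sum_j\min(\sigma_j(B)^2,1)=\min_{B=E+F}\big(\|E\|^2+\operatorname{rk}F\big).$$
The second expression shows that $[\![\cdot]\!]$ satisfies the triangle inequality and does not increase under multiplication by a contraction. If $B$ has $r$ columns, separating the singular values above and below $1$ gives
$$[\![B]\!]\le\|B\|\le\max(1,\|B\|_{op})[\![B]\!],\qquad \|B\|_*\le(\sqrt r+\|B\|)[\![B]\!]. \tag{2.2}$$

We freely use Gaussian concentration, volumetric bounds on nets, Chevet's inequality and the Davis–Kahan theorem [20]. An $n\times n$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries satisfies $\mathbb E\|G\|_{op}\le2$. By Bartlett's decomposition, $G=O\Psi$, where $O$ is Haar orthogonal and independent of the upper triangular matrix $\Psi$. The entries of $\Psi$ are independent, have law $\mathcal N(0,1/n)$ above the diagonal, and satisfy $n\Psi_{ii}^2\sim\chi^2_{n-i+1}$.

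## 3. Facts on products of Gaussian layers

A *core* is a family $W=(W_a)_{a\le S}$ of $q\times q$ matrices, with $q\le4$, such that $\sum_aW_a^TW_a=I_q$. Given deterministic cores $W_1,\dots,W_k$ of the same size, with $k\le K$, define the *block layers*
$$\mathbf M_j=\sum_aW_{j,a}\otimes A_{j,a}.$$
When $q=1$, these are independent Gaussian matrices.

For a symmetric $H$, the variable $\operatorname{tr}(\mathbf M_jH\mathbf M_j^T)$ is a quadratic form in standard Gaussian variables. Its matrix has trace $\operatorname{tr}H$. Splitting $H$ into positive and negative parts bounds its nuclear norm by $\|H\|_*$. Its operator norm is at most $4\|H\|_{op}/n$, because $\|\mathbf M_j\|^2\le q\sum_a\|A_{j,a}\|^2$. Since $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, we obtain
$$\mathbb E\exp\big(\lambda[\operatorname{tr}(\mathbf M_jH\mathbf M_j^T)-\operatorname{tr}H]\big)\le\exp\big(8\lambda^2\|H\|_{op}\|H\|_*/n\big) \tag{3.1}$$
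whenever $|\lambda|\|H\|_{op}\le n/16$.

**Lemma 3.1 (Trimmed propagation of a frame).** *Let $R_0$ be a deterministic frame with at most $2r$ columns, and let $R_j$ be $\mathbf M_jR_{j-1}$ trimmed at level $2$. With probability at least $1-\exp(-r^2)$, at most $\delta r$ singular values are deleted in total, and $\|R_k-Q\|^2\le5\delta r$ for some frame $Q$.*

*Proof.* Set $D=\sum_{j\le k}R_{j-1}^T(\mathbf M_j^T\mathbf M_j-I)R_{j-1}$. Fix a symmetric $B$ with $\|B\|_{op}\le1$. The matrix $H=R_{j-1}BR_{j-1}^T$ satisfies $\|H\|_{op}\le4$ and $\|H\|_*\le8r$. Applying (3.1) conditionally at each step gives
$$\mathbb E\exp(\lambda\langle B,D\rangle)\le\exp(256\lambda^2Kr/n),\qquad 0\le\lambda\le n/64.$$
The choice $\lambda=\delta n/(512K)$ yields $\mathbb P(\langle B,D\rangle>\delta r)\le\exp(-97r^2)$. These matrices $B$ have a $1/2$-net in operator norm of size at most $5^{4r^2}$. Hence $\|D\|_*\le2\delta r$ with the stated probability.

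Let $\rho$ be the number of deletions. We have $R_k^TR_k=I+D-D'$, where $D'\succeq0$ has rank at most $\rho$ and trace at least $4\rho$. Compressing $D'\preceq I+D$ to the range of $D'$ gives
$$4\rho\le\operatorname{tr}D'\le\rho+2\delta r.$$
Thus $\rho\le\delta r$ and $\|R_k^TR_k-I\|_*\le5\delta r$. Take for $Q$ a polar factor of $R_k$, and use $(\sigma-1)^2\le|\sigma^2-1|$. ∎

**Lemma 3.2 (Trimmed propagation of a covariance).** *Let $b\ge0$ and $1\le\gamma\le1+1/K$, and let $0\preceq H_0\preceq\Lambda I$ be deterministic. Let $H_j$ be $\gamma\mathbf M_jH_{j-1}\mathbf M_j^T+bI$ trimmed at level $\Lambda$, and let $\rho_j$ count the deletions up to step $j$. If $x\ge15(\operatorname{tr}H_0+4Kbn)$, then*
$$\mathbb P\Big(\max_{j\le k}(\operatorname{tr}H_j+\Lambda\rho_j)>x\Big)\le K\exp\Big(-\frac{nx}{500K\Lambda}\Big).$$

*Proof.* Put $m_j=\operatorname{tr}H_j+\Lambda\rho_j$. A deletion does not increase this quantity. For $0\le\lambda\le n/(32K\Lambda)$, (3.1) therefore gives
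$$\mathbb E[\exp(\lambda m_j)\mid\mathbf M_1,\dots,\mathbf M_{j-1}]\le\exp\big(\lambda(1+1/K)^2m_{j-1}+4\lambda bn\big).$$
Iterating from $\lambda=n/(32\mathrm e^2K\Lambda)$, we get
$$\mathbb E\exp(\lambda m_j)\le\exp\big(\mathrm e^2\lambda(m_0+4Kbn)\big)\le\exp(\lambda x/2).$$
Markov's inequality and a union bound conclude. ∎

## 4. The tensorial lifting of a Gaussian network

Let $\mathcal T_k$ be the set of tensors of order $k$ such that, for every $j$, the unfolding of the first $j$ indices against the others has rank at most $2$. It contains the differences of rank-one tensors and the tangent vectors to the Segre variety.

**Definition 4.1.** A frame $V\in\mathbb R^{n\times r}$ is *regular* if, for every $k\le K$ and all $T,T'\in\mathcal T_k$, there is a linear map $Q:\operatorname{Span}(T,T')\to\mathbb R^{n\times r}$ such that
$$Q(T_1)^TQ(T_2)=\langle T_1,T_2\rangle I_r,\qquad [\![(\mathcal A_kT_1)V-Q(T_1)]\!]\le12\sqrt{\delta r}$$
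for all $T_1,T_2$ in the unit ball of this span.

**Proposition 4.2.** *If $r^2\ge CKS\log(K/\delta)$, a fixed frame $V$ is regular with probability at least $1-\exp(-r^2/2)$.*

*Proof.* We use cores of size $q=4$ and the frame $R_0=[e_1\otimes V,\ e_2\otimes V]$, where $e_1,e_2$ are coordinate vectors of $\mathbb R^4$.

*Step 1: perturbations of fixed cores.* Fix $k$ and the cores, and let $R_j$ be as in Lemma 3.1. Put $\nu=c\delta^2K^{-3/2}$. Apply Lemma 3.2 with
$$H_0=0,\quad\gamma=1+1/K,\quad b=9(K+1)\nu^2,\quad\Lambda=\delta,\quad x=\delta^2r.$$
Its hypothesis holds for $c$ small. Both lemmas give their conclusions outside an event of probability $(K+1)\exp(-r^2)$.

Let $\Delta_j$ be arbitrary matrices with $\|\Delta_j\|_{op}\le\nu$. We construct $E_j$ satisfying $E_jE_j^T\preceq H_j$, starting from $E_0=0$. Write
$$(\mathbf M_j+\Delta_j)(R_{j-1}+E_{j-1})=\mathbf M_jR_{j-1}+E_j',$$
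where $E_j'=\mathbf M_jE_{j-1}+\Delta_j(R_{j-1}+E_{j-1})$. Since $\|R_{j-1}+E_{j-1}\|_{op}\le3$, we have
$$E_j'E_j'^T\preceq\gamma\mathbf M_jH_{j-1}\mathbf M_j^T+bI.$$
Define $E_j$ by projecting the columns of $E_j'$ on the eigenspaces of the right-hand side that survive the trimming. Then $E_jE_j^T\preceq H_j$.

Each deletion, in either process, changes the final product by a matrix of rank at most one. Hence, simultaneously for all such perturbations,
$$(\mathbf M_k+\Delta_k)\cdots(\mathbf M_1+\Delta_1)R_0=R_k+E_k+F, \tag{4.1}$$
with $\|E_k\|^2\le\delta r$ and $\operatorname{rk}F\le2\delta r$.

*Step 2: all cores.* Let $m=\lfloor\delta r/K\rfloor+1$, so that $mn\ge\max(S,2r^2)$. Consider the supremum of $\langle M_j(w),B\rangle$ over unit vectors $w$ and matrices $B$ with $\|B\|\le1$ and $\operatorname{rk}B\le m$. By Chevet's inequality, its mean is at most $\sqrt{S/n}+2\sqrt m$. It thus exceeds $4\sqrt m$ with probability at most $\exp(-r^2)$.

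Outside these $K$ events, $\sigma_m(M_j(w))\le4\|w\|$ for all $j$ and $w$. Apply this to the $16$ blocks of a block layer. Replacing a core $W_j$ by $\widetilde W_j$ then changes $\mathbf M_j$ by a matrix of operator norm at most $4\|\widetilde W_j-W_j\|$, plus a matrix of rank at most $16\delta r/K$.

Take a $\nu/4$-net of the set of cores. There are at most $\exp(CKS\log(K/\delta))$ sequences of at most $K$ net points. With the stated probability, Step 1 applies to all of them. Then (4.1) extends to arbitrary cores, with $\operatorname{rk}F\le18\delta r$. Thus every sequence of cores admits a frame $Q$ with
$$[\![\mathbf M_k\cdots\mathbf M_1R_0-Q]\!]\le6\sqrt{\delta r}. \tag{4.2}$$

*Step 3: from cores to tensors.* We use the tensor-train representation [15]. Adding a rank-one tensor if necessary, assume that $\mathcal U_0=\operatorname{Span}(T,T')$ has dimension $2$, with orthonormal basis $T_1,T_2$. Let $\mathcal U_j$ be spanned by the slices obtained by fixing the first $j$ indices. Then $\dim\mathcal U_j\le4$ and $\mathcal U_k=\mathbb R$.

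In orthonormal bases, let $W_{j,a}$ represent the map $\mathcal U_{j-1}\to\mathcal U_j$ that takes the slice of index $a$. We have $\sum_aW_{j,a}^TW_{j,a}=I$. Add zero rows and complete the stacked columns to four orthonormal vectors of $\mathbb R^{4S}$. This gives cores of size $4$ for which
$$\mathbf M_k\cdots\mathbf M_1R_0=\begin{pmatrix}Z\\0\end{pmatrix},\qquad Z=[(\mathcal A_kT_1)V,\ (\mathcal A_kT_2)V].$$
Split the frame in (4.2) accordingly into $Q_1$ and $Q_2$. Then $\|Q_2\|=[\![Q_2]\!]\le6\sqrt{\delta r}$. Since $Q_1^TQ_1=I-Q_2^TQ_2$, the matrix $Q_1$ is within $\|Q_2\|$ of an $n\times2r$ frame. The two halves of that frame define $Q(T_1)$ and $Q(T_2)$. ∎

## 5. Stability guarantee

### 5.1. Sufficient condition

**Theorem 5.1 (Sufficient condition for stability).** *For every $\varepsilon\in(0,1]$, there are $C_\varepsilon,c_\varepsilon>0$ such that, if $n^2\ge C_\varepsilon D_L$, then*
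$$\mathbb P(\kappa_L\le1+\varepsilon)\ge1-\exp(-c_\varepsilon n^2/K^2).$$

*Proof.* Fix $\delta$ small in terms of $\varepsilon$. For every layer and every pair of supports of size $L$, choose a set of $\min(2L,S)$ coordinates containing both. Restricting the layers to such sets gives at most $\binom SL^{2K}$ Gaussian networks.

Apply Proposition 4.2 to each of these networks and to each of $\lfloor n/r\rfloor\le CK/\delta^2$ disjoint coordinate frames. For $C_\varepsilon$ large, all these frames are regular with probability at least $1-\exp(-r^2/4)$.

Let $T$ be a unit tensor proportional to $P(\mathbf h)-P(\mathbf g)$, with $\mathbf h,\mathbf g\in\mathcal M^L$. Each frame satisfies $\|(\mathcal AT)V\|\ge[\![(\mathcal AT)V]\!]\ge(1-12\sqrt\delta)\sqrt r$. Summing the squares gives
$$\|\mathcal AT\|^2\ge(1-12\sqrt\delta)^2(n-r)\ge n/(1+\varepsilon)^2.\qquad∎$$

In particular, the deep Null Space Property of [13] holds. Indeed, for $T\in P(\mathcal M^L)-P(\mathcal M^L)$ and $T'\in\operatorname{Ker}\mathcal A$, we have $\|T\|\le\kappa_Ln^{-1/2}\|\mathcal A\|_{op}\|T-T'\|$.

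### 5.2. Necessary condition

**Theorem 5.2 (Necessary condition for stability).** *Let $0<\eta<1/\mathrm e$, and assume*
$$D_L\ge C\max(n,K)^2\log^3(1/\eta).$$
*There are a random $\overline{\mathbf h}\in\mathcal M^L$, independent of the network and with $\|P(\overline{\mathbf h})\|=1$, and a noise $e$, depending on both and with $\|e\|\le\eta\sqrt n$, such that the following holds. Every estimator $\mathbf h^*$ based on the network and on $X=\mathcal AP(\overline{\mathbf h})+e$ satisfies*
$$\mathbb P\big(\|P(\mathbf h^*)-P(\overline{\mathbf h})\|<1/3\big)\le40\eta.$$
*Moreover, $\mathbb P(\kappa_L<1/(6\eta))\le40\eta$.*

*Proof.* Let $t=\log(1/\eta)$ and $a=\lfloor K/3\rfloor$. Call the first $a$ and last $a$ layers *outer*, and the other $K'=K-2a$ layers *middle*.

*Step 1: the parameters.* We choose independent unit vectors $\overline{\mathbf h}_k$ such that, for all fixed unit vectors $\mathbf g_k$,
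$$\mathbb P\Big(\prod_{k\text{ middle}}|\langle\mathbf g_k,\overline{\mathbf h}_k\rangle|\ge0.9\Big)\le\exp(-cD_L/K^2). \tag{5.1}$$

If $S/L<K^2$, take them uniform on the unit sphere of the first $L$ coordinates. For $p=K'L$,
$$\mathbb E\langle\mathbf g_k,\overline{\mathbf h}_k\rangle^{2p}\le\prod_{j=0}^{p-1}\frac{2j+1}{2j+L}\le(2K'+1)^{-(L-1)/2}.$$
Markov's inequality bounds the probability in (5.1) by $[0.81(2K'+1)^{1/4}]^{-K'L}\le\exp(-cKL\log K)$. This suffices, since $\log(KS/L)\le3\log K$.

If $S/L\ge K^2$, there are at least $(S/4L)^{L/2}$ sets of size $L$ whose pairwise intersections are smaller than $L/2$ [9, Lemma 10.12]. Take $\overline{\mathbf h}_k$ uniform among their normalized indicator vectors. At most one of these has absolute inner product at least $0.9$ with $\mathbf g_k$. The probability is thus at most $(S/4L)^{-K'L/2}$, which again gives (5.1).

*Step 2: the outer layers hide most directions.* Write $\mathcal AP(\overline{\mathbf h})=BZB'$, where $Z$ is the product of the middle layers. The three factors are independent. By Bartlett's decomposition, each principal minor of order $j$ of $B^TB$ has mean $\prod_{i<j}(1-i/n)^a$. The sum of these minors dominates $\sigma_j(B)^{2j}$. Jensen's inequality gives
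$$\mathbb E\sigma_j(B)^2\le\frac{\mathrm en}{j}\exp\Big(-\frac{a(j-1)}{2n}\Big).$$
Let $m=\lceil6nt/a\rceil$, and let $B_m,B'_m$ be the best approximations of $B,B'$ of rank at most $m$. Summing over $j>m$ yields
$$\mathbb E\|B-B_m\|^2\le\frac{\mathrm en}{m}\Big(1+\frac{2n}{a}\Big)\eta^3\le4n\eta^3,$$
and likewise for $B'$. The entries of $Z$ are centered and uncorrelated, with variance $1/n$. Therefore $X_m=B_mZB'_m$ satisfies
$$\mathbb E\|BZB'-X_m\|^2\le8n\eta^3,\qquad\mathbb E\|X_m\|^2\le n.$$
With probability at least $1-33\eta$, we have both $\|BZB'-X_m\|\le\eta\sqrt n/2$ and $\|X_m\|\le\sqrt{n/\eta}$.

*Step 3: counting.* The matrix $X_m$ lies in a space of dimension at most $m^2$ determined by $B$ and $B'$. In that space, take an $(\eta\sqrt n/2)$-net $\mathcal N$ of the ball of radius $\sqrt{n/\eta}$, with $|\mathcal N|\le\exp(4m^2t)$. On the event of Step 2, let $e$ move $BZB'$ to a nearest point of $\mathcal N$. Otherwise set $e=0$.

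Condition on the network, the outer parameters and any randomness of the estimator. The estimator has at most $|\mathcal N|$ outputs on $\mathcal N$, and the middle parameters keep their law. An error below $1/3$ forces the event in (5.1) for the normalized layers of one of these outputs. The probability of success is thus at most
$$33\eta+\exp(4m^2t-cD_L/K^2)\le40\eta,$$
because $m\le31\max(n,K)t/K$.

Finally, consider an estimator returning some $\mathbf h^*\in\mathcal M^L$ with $\|\mathcal AP(\mathbf h^*)-X\|\le\eta\sqrt n$. Its error is at most $2\eta\kappa_L$, so it succeeds whenever $\kappa_L<1/(6\eta)$. ∎

Since $D_L/K^2\ge D_L^{1/3}$, the two theorems give the following threshold.

**Corollary 5.3.** *In probability, $\kappa_L\le1+o(1)$ if $D_L/n^2\to0$, and $\kappa_L\to\infty$ if $D_L/n^2\to\infty$.*

## 6. Application to recovery in polynomial time

We count real arithmetic, rounding, random sampling and singular value decompositions as elementary operations.

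**Theorem 6.1 (Efficient recovery).** *Assume*
$$n^2\ge CK^3S(\log K)^9(\log n)^2. \tag{6.1}$$
*Fix $\overline{\mathbf h}$ with $P(\overline{\mathbf h})\ne0$. Let $X=\mathcal AP(\overline{\mathbf h})+e$, where $\|e\|\le n^{-11}\|P(\overline{\mathbf h})\|$. The noise may depend on the network and on $\overline{\mathbf h}$, but not on the random choices of the algorithm below.*

*With probability at least $1-1/n$ over the network and these choices, the iterates of the algorithm satisfy, for all $t\ge0$,*
$$\|P(\mathbf h^t)-P(\overline{\mathbf h})\|\le C\Big(2^{-t}\|P(\overline{\mathbf h})\|+\frac{\|e\|}{\sqrt n}\Big).$$
*Computing $\mathbf h^t$ takes $(1+t)n^{O(1)}$ operations.*

By Theorem 5.2 with $\eta=n^{-12}$, no estimator has this guarantee when $n$ is large and $K^3S\ge Cn^2\log^3n$. Condition (6.1) is therefore optimal up to logarithmic factors.

### 6.1. The algorithm

The algorithm chooses inputs that $X$ sends into a prescribed subspace of codimension $s$. Each true layer then reduces the energy of these inputs by a fraction of about $s/n$, while an unrelated layer preserves it. This identifies the layers one after another. To keep the errors from accumulating, each new layer is also used to revise all previous estimates.

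**Parameters.** Set
$$\delta=c_0(\log K)^{-3/2},\quad s=\lfloor c_1\delta^{3/2}n/K\rfloor,\quad\lambda=\frac{rs}{n},\quad\varepsilon_0^2=\frac{nS\log n}{rs^2},$$
with $r$ as in (2.1). We first choose $c_1$ small, then $c_0$ small, and then the constant in (6.1) large. The constants in the estimates below may depend on $c_1$, but not on $c_0$. We may thus assume that $n$ is large, that $K,\sqrt S\le n$, and that
$$\frac rs\le C\sqrt\delta\le1,\qquad\varepsilon_0^2\log n\le\delta,\qquad(\delta r)^2\ge C'KS\log^2n, \tag{6.2}$$
with $C'$ as large as needed.

Let $\mathcal G=\{z/\|z\|:z\in\mathbb Z^S,\ 0<\|z\|_\infty\le n^3\}$, so that $\log|\mathcal G|\le CS\log n$. Rounding $n^3x/\|x\|$ and normalizing gives a point $\operatorname{rd}(x)\in\mathcal G$ within $n^{-2}$ of $x/\|x\|$.

**The trimmed Jacobian.** Let $V$ be an $n\times r$ frame, $\mathbf g\in\mathcal G^k$ and $\widehat G_j=M_j(\mathbf g_j)$. We run two passes.

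- Starting from $V$, multiply successively by $\widehat G_1,\dots,\widehat G_k$, trimming at level $2$ after each product. Call the result $Y$.
- Starting from $I_n$, multiply successively by $\widehat G_k^T,\dots,\widehat G_2^T$, trimming at level $\sqrt{n/(\delta r)}$.

Within a pass, the deleted right singular vectors are mutually orthogonal, since each iterate vanishes on those already deleted. Let $\Pi_{in}$ and $\Pi_{out}$ project on their orthogonal complements, for the first and second pass respectively. After right multiplication by its projector, every iterate of a pass equals the corresponding untrimmed product.

For $u=(u_0,u_1,\dots,u_k)$, with $u_0\in\mathbb R$ and $u_i\perp\mathbf g_i$, set
$$T_u=u_0P(\mathbf g)+\sum_{i=1}^k\mathbf g_1\otimes\cdots\otimes u_i\otimes\cdots\otimes\mathbf g_k,\qquad Ju=\Pi_{out}(\mathcal A_kT_u)V\Pi_{in}.$$
The map $u\mapsto T_u$ is an isometry with values in $\mathcal T_k$. The matrix $Ju$ is a sum of $k+1$ matrix products, so $J$ is computed in polynomial time. For $k=0$, we set $Y=V$.

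**Step 1 (inputs).** Draw a standard Gaussian $U\in\mathbb R^{n\times s}$, a uniform frame $\Omega\in\mathbb R^{n\times(r+s)}$ and a uniform $\omega\in[0,1]$. Compute the orthogonal projector on
$$\mathcal V=\operatorname{Range}(\Omega)\cap\operatorname{Ker}(U^TX),$$
and round its entries to the grid $n^{-4}(\mathbb Z+\omega)$. Let $V$ consist of $r$ leading orthonormal eigenvectors of the rounded matrix, chosen by a fixed rule.

**Step 2 (layers).** For $k=1,\dots,K$, compute $Y$ and $J$ at the current estimate $\mathbf g=\mathbf g^{k-1}\in\mathcal G^{k-1}$. Minimize $\|M_k(w)Y\|^2$ over unit vectors $w$, which is an eigenvector problem, and let $w_k$ be the rounded minimizer. Write
$$N_k(w)=I-\min\big(M_k(w)^TM_k(w),16\big),$$
where the minimum acts on eigenvalues. Set $z_k^k=w_k$ and
$$z_i^k=\mathbf g_i+\lambda^{-1}\big[J^*(N_k(w_k)Y)\big]_i\quad(1\le i<k),\qquad \mathbf g_i^k=\operatorname{rd}\Big(\sum_{j=i}^kz_i^j\Big)\quad(1\le i\le k).$$

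**Step 3 (refinement).** Compute $J$ at $\mathbf g=\mathbf g^K$. For $v$ in its domain with $v_0\ne0$, let
$$\tau(v)=v_0\bigotimes_{i=1}^K(\mathbf g_i+v_i/v_0),$$
and let $\tau(0)=0$. Put $\rho=\lceil144\delta r\rceil$ and $v^0=0$. At iteration $t$, let $\widetilde Z^t$ be $(X-\mathcal A\tau(v^t))V$ with its $2\rho$ largest singular values set to zero, and set
$$v^{t+1}=v^t+r^{-1}J^*\widetilde Z^t.$$
Output the factors $\mathbf h^t$ of $\tau(v^t)$.

The algorithm commutes with rescaling of $X$. For the analysis, we therefore assume that every $\overline{\mathbf h}_k$ is a unit vector. We write
$$G_k=M_k(\overline{\mathbf h}_k),\qquad\overline X=G_K\cdots G_1,\qquad\overline T_k=\overline{\mathbf h}_1\otimes\cdots\otimes\overline{\mathbf h}_k.$$

### 6.2. The law of the network given the inputs

**Lemma 6.2 (Effect of the noise on Step 1).** *With probability at least $1-Cn^{-2}$, Step 1 returns the same $V$ for $X$ and $\overline X$, and $\|eV\|\le C\sqrt{r/n}\,\|e\|$.*

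*Proof.* Let $m=r+s$. Applying the formula for the mean of an inverse Wishart matrix to each layer and to $U$ gives
$$\mathbb E\,\sigma_s(U^T\overline X\Omega)^{-2}\le m\Big(\frac n{n-m-1}\Big)^K\frac{s}{r-1}\le n^2.$$
Outside an event of probability $2n^{-2}$, this singular value is at least $n^{-2}$, and $\|U\|_{op}\le3\sqrt n$. The projectors computed from $X$ and $\overline X$ then differ by at most $Cn^{-8}$ in operator norm. The probability over $\omega$ that some entry is rounded differently is at most $Cn^2n^4n^{-8}$.

Given the network, $e$ and $U$, and provided that $U^TX$ has rank $s$, the space $\mathcal V$ is a uniform $r$-dimensional subspace of $\operatorname{Ker}(U^TX)$. Representing it as the range of a Gaussian matrix shows that its projector satisfies $\|e\Pi_{\mathcal V}\|\le C\sqrt{r/n}\|e\|$, except with probability $2\exp(-cr)$. Finally, the Davis–Kahan theorem gives
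$$\|VV^T-\Pi_{\mathcal V}\|_{op}\le Cn^{-3}. \tag{6.3}$$
This proves the bound on $\|eV\|$. ∎

Step 2 uses $X$ only through $V$. From now on, $\mathcal V$ and $V$ denote the objects computed from $\overline X$.

Choose an orthogonal matrix $O=[O_1,O_2]$ uniformly among those for which $O_1$ spans $\operatorname{Ker}(U^T\overline X\Omega)$. Set $\Omega_0=\Omega O$, and form the QR decompositions
$$G_k\Omega_{k-1}=\Omega_k\Psi_k.$$
Let $\Pi_k$ and $\Pi_k'$ project on the first $r$ and the last $s$ columns of $\Omega_k$. In particular, $\Pi_k$ projects on $G_k\cdots G_1\mathcal V$. Define
$$\Theta_k=\frac sn\Pi_k-\frac rn\Pi_k',\qquad\mathcal F_k=\sigma(\Omega_0,\omega,M_1,\dots,M_k).$$
Both $\Theta_k$ and $\mathbf g^k$ are $\mathcal F_k$-measurable. Let $\mathbb P_0$ be the reference law under which $\Omega_0$ is a uniform frame, independent of the network and of $\omega$.

**Lemma 6.3 (Factorization of the density).** *The true law of $(\Omega_0,\omega,M_1,\dots,M_K)$ has density $\mathcal L=\prod_k\ell_k$ with respect to $\mathbb P_0$, where*
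$$\ell_k=\prod_{i\le r}(\Psi_k)_{ii}^{-s}\prod_{r<i\le r+s}(\Psi_k)_{ii}^{\,r}.$$
*Moreover, $\mathbb E_0[\ell_k\mid\mathcal F_{k-1}]=1$ and $\mathbb E_0\mathcal L^2\le\exp(4Krs^2/n)$.*

*Proof.* Given $\Omega$ and the network, the $s$ rows of $U^T\overline X\Omega$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=\Omega^T\overline X^T\overline X\Omega$. With respect to the uniform law, their span has the angular Gaussian density [5, 6]
$$\det(\Sigma)^{-s/2}\det(O_2^T\Sigma^{-1}O_2)^{-(r+s)/2}.$$
By Jacobi's identity for complementary minors, this equals
$$\det(\Sigma)^{r/2}\det(O_1^T\Sigma O_1)^{-(r+s)/2}.$$
Since $\overline X\Omega_0=\Omega_K\Psi_K\cdots\Psi_1$, the last expression is $\prod_k\ell_k$.

Under $\mathbb P_0$, given $\mathcal F_{k-1}$, the variables $n(\Psi_k)_{ii}^2$ are independent $\chi^2$ variables with $d_i=n-i+1$ degrees of freedom. Let $a_i\in\{-s,r\}$ be the exponents in $\ell_k$. Their sum is zero, and the numbers $d_i+a_i$ are a permutation of the $d_i$. The formula for the moments of $\chi^2$ variables therefore gives conditional mean $1$, and conditional second moment
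$$\prod_i\frac{\Gamma(d_i/2+a_i)\Gamma(d_i/2)}{\Gamma((d_i+a_i)/2)^2}\le\exp\Big(\frac2n\sum_ia_i^2\Big)\le\exp(4rs^2/n).$$
Here we used $(\log\Gamma)''\le8/n$ on $[n/4,\infty)$. ∎

Given $\mathcal F_{k-1}$, the true law of $M_k$ is thus its Gaussian law weighted by $\ell_k$. Define
$$\xi_k(w)=N_k(w)-\langle w,\overline{\mathbf h}_k\rangle^2\Theta_{k-1}.$$

**Lemma 6.4 (Fluctuations of one layer).** *Let $Z\in\mathbb R^{n\times n}$ and $Y\in\mathbb R^{n\times r}$ be $\mathcal F_{k-1}$-measurable, with $\|Y\|_{op}\le2$. For $t\ge0$, with conditional probability at least $1-\exp(-t)$,*
$$\max_{w\in\mathcal G}|\langle Z,\xi_k(w)\rangle|\le C\|Z\|\sqrt{(S\log n+t)/n}. \tag{6.4}$$
*With conditional probability at least $1-n^{-5}$, every unit vector $w$ satisfies*
$$\Big|\|M_k(w)Y\|^2-\|Y\|^2+\langle w,\overline{\mathbf h}_k\rangle^2\langle\Theta_{k-1}Y,Y\rangle\Big|\le C\varepsilon_0\lambda. \tag{6.5}$$

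*Proof.* Work in an orthonormal basis of the input space that begins with $\Omega_{k-1}$. The weight $\ell_k$ affects only the diagonal of the full Bartlett factor $\Psi$ of $G_k$, replacing $d_i$ by $d_i+a_i$ for $i\le r+s$. Hence $\mathbb E\Psi^T\Psi=I-\Theta_{k-1}$.

Fix a unit vector $w$ and put $\beta=\langle w,\overline{\mathbf h}_k\rangle$. By rotation invariance, $M_k(w)^TM_k(w)$ has the law of $B^TB$, where
$$B=\beta\Psi+\sqrt{1-\beta^2}\,G$$
and $G$ is an independent matrix with $\mathcal N(0,1/n)$ entries. Thus $\mathbb EB^TB=I-\beta^2\Theta_{k-1}$. Writing each $\chi$ variable as the norm of a Gaussian vector makes $B$ an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector.

Under both laws, $\mathbb E\max_{i\le r+s}|\Psi_{ii}-1|\le1/2$. Comparison with the unweighted law then gives $\mathbb E\|B\|_{op}\le3$. By concentration, $\mathbb E\|(B^TB-16I)_+\|\le n^{-1/2}$. The conditional mean of $\xi_k(w)$ therefore has norm at most $n^{-1/2}$.

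The map $B\mapsto\min(B^TB,16)$ is $8\sqrt2$-Lipschitz in Frobenius norm. To see this, apply the $8$-Lipschitz function $\min(x^2,16)$ to the symmetric dilation of $B$. Gaussian concentration and a union bound over $\mathcal G$ prove (6.4).

Next, $\|BY\|$ is $2n^{-1/2}$-Lipschitz and has second moment at most $Cr$. For $p\ge1$, its square is within $C(\sqrt{rp/n}+p/n)$ of its mean, except with probability $2\exp(-p)$. Take $p=CS\log n$, and note that $\sqrt{rS\log n/n}=\varepsilon_0\lambda$ and $S\log n\le rn$. On the unit sphere, the expression in (6.5) is a quadratic form in $w$. A union bound over a $1/4$-net finishes the proof. ∎

### 6.3. Properties of the trimmed Jacobian

**Lemma 6.5.** *The following event $\mathcal E$ has probability at least $1-Cn^{-2}$.*

1. *The frame $V$ is regular.*
2. *For all $1\le k\le K$ and $\mathbf g\in\mathcal G^k$, the projectors $\Pi_{in},\Pi_{out}$ have corank at most $15\delta r$, and $\|J\|_{op}\le22\sqrt r$.*
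3. *For $0\le k\le K$, we have $\|(I-\Pi_k)G_k\cdots G_1V\|\le1$.*

*Proof.* We first work under $\mathbb P_0$, where $V$ is independent of the network. Proposition 4.2 gives item 1.

Fix $\mathbf g$. Apply Lemma 3.1 to the first pass. Apply Lemma 3.2 to the second, with $H_0=I$, $\gamma=1$, $b=0$, $\Lambda=n/(\delta r)$ and $x=15n$. Except with probability $(K+1)\exp(-r^2)$, the corank bounds hold, and the matrices
$$B_i=\Pi_{out}\widehat G_k\cdots\widehat G_{i+1},\qquad B_i'=\widehat G_{i-1}\cdots\widehat G_1V\Pi_{in}$$
satisfy $\|B_i\|^2\le15n$, $\|B_i\|_{op}^2\le n/(\delta r)$ and $\|B_i'\|_{op}\le2$.

Condition on $V$ and the $\widehat G_j$. For a unit $u$ with $u_0=0$, the matrix $Ju=\sum_iB_iM_i(u_i)B_i'$ is centered Gaussian, because $u_i\perp\mathbf g_i$. Its covariance has trace at most $60r$ and operator norm at most $4/(\delta r)$. Hence $\|Ju\|\le10\sqrt r$, except with probability $\exp(-\delta r^2/2)$. A $1/2$-net, together with $\|Y\|\le2\sqrt r$ for the coordinate $u_0$, gives $\|J\|_{op}\le22\sqrt r$.

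By (6.2), the union bounds over the net, $k$ and $\mathbf g$ leave a total failure probability at most $\exp(-\delta r^2/4)$ for items 1 and 2 under $\mathbb P_0$. For $c_1$ small, Lemma 6.3 gives $\mathbb E_0\mathcal L^2\le\exp(\delta r^2/8)$. By the Cauchy–Schwarz inequality, the true failure probability is at most $\exp(-\delta r^2/16)$.

Finally, $\mathbb E\|G_k\cdots G_1\|^2=n$. All these products thus have norm at most $n^2$, except with probability $n^{-2}$. Item 3 follows from (6.3), since $(I-\Pi_k)G_k\cdots G_1$ vanishes on $\mathcal V$. ∎

**Lemma 6.6.** *Assume $\mathcal E$. Let $k\ge1$, $\mathbf g\in\mathcal G^k$ and $\mu=\langle P(\mathbf g),\overline T_k\rangle$, and let $u$ be a unit vector in the domain of $J$.*

*(a) If $T\in\mathcal T_k$, $\|T\|\le1$, $\|Z\|_{op}\le C$ and $[\![Z-(\mathcal A_kT)V]\!]\le C\sqrt{\delta r}$, then*
$$|\langle Ju,Z\rangle-r\langle T_u,T\rangle|\le C\sqrt\delta\,r.$$

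*(b) We have $\langle\Theta_kY,Y\rangle\ge\lambda(\mu^2-C\sqrt\delta)$ and*
$$|\lambda^{-1}\langle Ju,\Theta_kY\rangle-\mu\langle T_u,\overline T_k\rangle|\le C\sqrt\delta.$$

*Proof.* (a) Take the map $Q$ attached to $\operatorname{Span}(T_u,T)$. The matrices $Ju$ and $(\mathcal A_kT_u)V$ differ by a matrix of rank at most $30\delta r$. Regularity, the bound on $J$ and (2.2) give
$$\|Ju-Q(T_u)\|_*\le C\sqrt\delta\,r,\qquad\|Z-Q(T)\|\le C\sqrt{\delta r}.$$
The quantity to be bounded is $\langle Ju-Q(T_u),Z\rangle+\langle Q(T_u),Z-Q(T)\rangle$, and the claim follows.

(b) Take the map $Q$ attached to $\operatorname{Span}(P(\mathbf g),\overline T_k)$, and put $\overline Q=Q(\overline T_k)$. Lemma 6.5 and (2.2) give
$$\|Y-Q(P(\mathbf g))\|\le C\sqrt{\delta r},\qquad\|(I-\Pi_k)\overline Q\|\le C\sqrt{\delta r}.$$
The projectors $\Pi_k$ and $\overline Q\,\overline Q^T$ have the same rank, so their distance is $\sqrt2\|(I-\Pi_k)\overline Q\|$. Also, $\overline Q^TQ(P(\mathbf g))=\mu I$ and $r/s\le C\sqrt\delta$. Consequently, the matrix
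$$Z=(n/s)\Theta_kY=\Pi_kY-(r/s)\Pi_k'Y$$
satisfies $\|Z-\mu\overline Q\|\le C\sqrt{\delta r}$. Pairing with $Y$ proves the first claim. The second follows from (a) with $T=\mu\overline T_k$. ∎

### 6.4. Analysis of Step 2

**Proposition 6.7.** *With probability at least $1-Cn^{-2}$, there is a choice of signs for which*
$$\sum_{i=1}^K\|\mathbf g_i^K\mp\overline{\mathbf h}_i\|^2\le\delta^{1/3}.$$

*Proof. The fluctuations.* At stage $k\ge2$, set $\zeta^k=\lambda^{-1}J^*(\xi_k(w_k)Y)$ if $\|J\|_{op}\le22\sqrt r$, and $\zeta^k=0$ otherwise. Both $J$ and $Y$ are $\mathcal F_{k-1}$-measurable. For an $\mathcal F_{k-1}$-measurable unit vector $u$, apply (6.4) with $Z=(Ju)Y^T$. We get
$$\mathbb P\Big(|\langle\zeta^k,u\rangle|>C\varepsilon_0\sqrt{1+t/(S\log n)}\ \Big|\ \mathcal F_{k-1}\Big)\le\exp(-t). \tag{6.6}$$
The maximum over $\mathcal G$ in (6.4) accounts for the dependence of $w_k$ on $M_k$.

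Taking $u$ in the direction of the conditional mean gives $\|\mathbb E[\zeta^k\mid\mathcal F_{k-1}]\|\le C\varepsilon_0$. This bounds the whole vector, with no factor depending on the number of layers.

Let $d^k=\zeta^k-\mathbb E[\zeta^k\mid\mathcal F_{k-1}]$ and $p=5\log n$. Applying (6.6) on a net of the unit sphere of block $i$ gives $\|d_i^k\|_{L^p}\le C\varepsilon_0$. Real martingale differences satisfy
$$\Big\|\sum_jd_j\Big\|_{L^p}^2\le(p-1)\sum_j\|d_j\|_{L^p}^2$$
for $p\ge2$ [19]. Pairing with an independent Gaussian vector extends this to Euclidean spaces. By Markov's inequality and (6.2), with probability at least $1-K^2n^{-5}$,
$$\Big\|\sum_{j=i+1}^kd_i^j\Big\|\le C\sqrt{\delta(k-i)}\qquad\text{for all }1\le i<k\le K. \tag{6.7}$$
Assume $\mathcal E$, (6.7), and (6.5) at every stage. The rest of the argument is deterministic.

*The induction.* Changing the sign of $\overline{\mathbf h}_i$ affects neither $\Theta_k$ nor $\xi_k$. We choose the signs so that $\langle w_i,\overline{\mathbf h}_i\rangle\ge0$, and prove that
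$$\theta_k^2:=\sum_{i\le k}\|\mathbf g_i^k-\overline{\mathbf h}_i\|^2\le\delta^{1/3}.$$
Suppose that this holds at all stages before $k$. Write $\mathbf g=\mathbf g^{k-1}$, $\mu_i=\langle\mathbf g_i,\overline{\mathbf h}_i\rangle\in(0,1]$ and $\mu=\prod_{i<k}\mu_i$. Then $\mu^2\ge1-\theta_{k-1}^2$.

Lemma 6.6(b) gives $\langle\Theta_{k-1}Y,Y\rangle\ge\lambda/2$. For $k=1$, the same bound follows from item 3 of Lemma 6.5. By (6.5) and the Davis–Kahan theorem,
$$\|w_k-\overline{\mathbf h}_k\|\le C\varepsilon_0+n^{-2}\le C\sqrt\delta.$$

The linear form $u\mapsto\mu\langle T_u,\overline T_{k-1}\rangle$ has $i$-th block $\mu^2(\overline{\mathbf h}_i/\mu_i-\mathbf g_i)$. Put $\beta=\mu^2\langle w_k,\overline{\mathbf h}_k\rangle^2$. By Lemma 6.6(b) and the bound on the conditional mean of $\zeta^k$, the vector $(z_i^k-d_i^k)_{i<k}$ is within $C\sqrt\delta$ of the vector with blocks
$$\mathbf g_i+\beta(\overline{\mathbf h}_i/\mu_i-\mathbf g_i)=(\beta/\mu_i+1-\beta)\overline{\mathbf h}_i+(1-\beta)(\mathbf g_i-\overline{\mathbf h}_i).$$
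The last terms have total norm at most $(\theta_{k-1}^2+C\delta)\theta_{k-1}\le C\sqrt\delta$. With $d_k^k=0$, we have obtained
$$z_i^k=a_i^k\overline{\mathbf h}_i+b_i^k+d_i^k,\qquad a_i^k\ge1,\qquad\sum_{i\le k}\|b_i^k\|^2\le C\delta.$$
The same decomposition holds at the earlier stages.

Let $m_i=k-i+1$. In $\sum_{j=i}^kz_i^j$, the coefficients $a_i^j$ add up to at least $m_i$. Normalizing, rounding, and using (6.7) and the Cauchy–Schwarz inequality, we get
$$\|\mathbf g_i^k-\overline{\mathbf h}_i\|^2\le\frac C{m_i}\sum_{j=i}^k\|b_i^j\|^2+\frac{C\delta}{m_i}+Cn^{-4}.$$
Since $m_i\ge k-j+1$ for $i\le j$, summing over $i$ gives
$$\theta_k^2\le C\delta\sum_{j=1}^k\frac1{k-j+1}+CKn^{-4}\le C\delta\log K.$$
This equals $Cc_0^{2/3}\delta^{1/3}$, which closes the induction for $c_0$ small. ∎

### 6.5. Proof of Theorem 6.1

The conclusions of Lemmas 6.2 and 6.5 and of Proposition 6.7 hold together with probability at least $1-1/n$. Assume them, and let $\overline T$ be the original unit tensor $P(\overline{\mathbf h})$.

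*The chart $\tau$.* A direct computation gives
$$\langle\tau(v),T_u\rangle=\langle v,u\rangle. \tag{6.8}$$
By Proposition 6.7, $\overline T=\tau(\overline v)$ for some $\overline v$ with $1/2\le\|\overline v\|\le1$ and $\|(\overline v_1,\dots,\overline v_K)\|\le|\overline v_0|/10$. Consider the convex cone
$$\mathcal C=\{v:\ \|(v_1,\dots,v_K)\|\le\operatorname{sign}(\overline v_0)\,v_0\}.$$
It contains $0$ and the ball of radius $\|\overline v\|/4$ around $\overline v$.

For $x_i,y_i\perp\mathbf g_i$ with $\|x\|\le1$, the map $\varphi(x)=\bigotimes_i(\mathbf g_i+x_i)$ satisfies $\|\varphi(x)\|^2\le\mathrm e$ and
$$\|D\varphi(x)y\|^2\le\mathrm e\Big(\|y\|^2+\big(\textstyle\sum_i|\langle x_i,y_i\rangle|\big)^2\Big)\le2\mathrm e\|y\|^2.$$
Hence $\tau$ is $C$-Lipschitz on $\mathcal C$.

*One iteration.* Suppose $v^t\in\mathcal C$, and put $\Delta=\overline T-\tau(v^t)\in\mathcal T_K$. By regularity,
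$$(\mathcal A\Delta)V=\|\Delta\|(Q+E+F),$$
where $Q$ is a frame and $\|E\|^2+\operatorname{rk}F\le\rho$. With $E'=\|\Delta\|E+eV$, the residual is
$$(X-\mathcal A\tau(v^t))V=\|\Delta\|Q+E'+\|\Delta\|F.$$
Weyl's inequalities give $\|\widetilde Z^t\|_{op}\le\|\Delta\|+\|E'\|/\sqrt\rho$.

The matrix $\widetilde Z^t-\|\Delta\|Q-E'$ has rank at most $3\rho$. Projecting its three terms on its range bounds its norm by $\sqrt{3\rho}(\|\widetilde Z^t\|_{op}+\|\Delta\|)+\|E'\|$. Therefore
$$\big\|\widetilde Z^t-\|\Delta\|Q\big\|\le C\big(\sqrt{\delta r}\,\|\Delta\|+\|eV\|\big).$$
Apply Lemma 6.6(a) to $Q$ if $\Delta\neq0$, and use $\|J\|_{op}\le22\sqrt r$ and Lemma 6.2. For every unit $u$, we obtain
$$|r^{-1}\langle Ju,\widetilde Z^t\rangle-\langle T_u,\Delta\rangle|\le C\sqrt\delta\,\|\Delta\|+C\|e\|/\sqrt n.$$
By (6.8), $\langle T_u,\Delta\rangle=\langle u,\overline v-v^t\rangle$. Since $\|\Delta\|\le C\|v^t-\overline v\|$ and $\delta$ is small,
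$$\|v^{t+1}-\overline v\|\le\tfrac18\|v^t-\overline v\|+C\|e\|/\sqrt n.$$
Starting from $v^0=0$, all later iterates lie within $\|\overline v\|/4$ of $\overline v$, and hence in $\mathcal C$. Iterating the last inequality and applying the Lipschitz bound on $\tau$ proves the error estimate.

Every tensor is stored through its factors, and $KS\le n^2$. Steps 1 and 2, and each iteration of Step 3, thus take $n^{O(1)}$ operations. ∎

## 7. Conclusion and perspectives

For Gaussian networks, the threshold for a bounded stability constant is $n^2\asymp K^3L\log(KS/L)$. For dense parameters and inverse-polynomial noise, polynomial-time recovery costs at most logarithmic factors more than recovery by an arbitrary estimator.

Several questions remain. The algorithm does not exploit sparsity, and its guarantee concerns each fixed parameter, whereas Theorem 5.1 is uniform. We have not optimized its noise tolerance or its logarithmic factors. The lower bound concerns noisy data and Gaussian layers. It leaves open whether exact data can be factored efficiently down to $n^2\asymp KS$, and how far other architectures can improve on the cubic dependence on depth.
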